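# Some Noise Please: A Smoothed Moment Loss with No Bad Local Minima for Graphon Dictionary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching estimates a graphon from unaligned graphs by minimizing a nonconvex loss, and its existing guarantee assumes that this minimization succeeds. We prove an optimization guarantee for a different moment loss, the cross-entropy between noisy versions of the $k$-node motif distributions. Fix any symmetric $q\times q$ matrix of edge probabilities, called the dictionary, with $q\le k^{1/6}$, and train the block proportions with a small logarithmic barrier. For every true graphon, large $k$, and a data set of size polynomial in $k$, with high probability every approximate second-order stationary point minimizes the squared Gromov–Wasserstein distance to the truth over the model, up to $O(\sqrt q\,k^{-1/12})$. A descent method reaches such a point in $O(k^5)$ steps from any bounded initialization, although each step involves a sum of size exponential in $k$. With one explicit dictionary and an affine rescaling of the target, this learns every graphon to cut distance $5/\sqrt{\log_2k}$. Without the noise, the Gromov–Wasserstein guarantee fails even for global minimizers. Finally, when the search ranges over all graphons, with accurate moments and stronger noise, every local minimizer with values in $(0,1)$ is within cut distance $O((\log k)^{-1/4})$ of the truth.

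## 1 Introduction

Graphons describe the limits of dense graph sequences and provide a nonparametric model for networks [2, 3]. When the data are graphs on unrelated node sets, subgraph frequencies are natural statistics, because they can be averaged without aligning any nodes. Bickel, Chen and Levina [4] developed a method of moments on this basis. Ramezanpour, Tenorio, Marques, Sabharwal and Segarra [1] recently proposed MomentNet, which trains a neural graphon to reproduce the observed frequencies.

The analysis in [1] bounds the cut distance to the truth by $22/\sqrt{\log_2k}$ once all $k$-node moments are matched. That training achieves such a match is its Assumption 1. The assumption concerns a difficult step: the moments are polynomials of high degree in the model, so descent may stop far from the target. Moreover, the experiments in [1] measure the Gromov–Wasserstein (GW) distance, which a cut distance bound does not control.

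We show that adding noise to the motifs gives a loss whose optimization can be analyzed for every true graphon. The obstacle to overcome is that different observed graphs may be explained by different parts of the model. The gradient sees only the average explanation, and the fitted graphon becomes a blend of unrelated pieces. Second-order stationarity ensures that the explanation of each graph is unambiguous, but not that these explanations agree. Our main technical result, a variance inequality, shows that under noise they must agree.

We prove three results, all for large $k$.

1. For a fixed dictionary of at most $k^{1/6}$ node types with trainable proportions, every approximate local minimum of the regularized loss is nearly optimal in GW distance, with high probability (Theorem 1). This is false without the noise (Proposition 1).
2. One explicit dictionary, applied to a rescaled target, attains the cut distance rate of [1] for every graphon, with no assumption on the outcome of training (Theorem 2).
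3. Over the space of all graphons and with accurate moments, a local minimizer can be far from the truth only if it equals $0$ or $1$ on a substantial set (Theorem 3).

These results concern the loss introduced here, which uses all motifs on $k$ nodes. They do not cover the nine-motif squared loss of [1]. Section 2 states the problem, Section 3 treats dictionary models, and Section 4 treats unrestricted graphons. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background, Related Works and Problem Formulation

**Graphons.** A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. The random graph $G_n(W)$ has independent uniform latent positions $x_i$ and contains each edge $ij$ independently with probability $W(x_i,x_j)$.

A coupling $\pi$ of the latent spaces of two bounded kernels $U,W$ makes $U-W$ a kernel on the coupled space. We set

$$d_{\rm GW}(U,W)=\inf_\pi\|U-W\|_2,\qquad d_{\rm cut}(U,W)=\inf_\pi\|U-W\|_\square,$$

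where $\|D\|_\square=\sup_{S,T}|\int_{S\times T}D|$. Thus $d_{\rm cut}\le d_{\rm GW}$. Matrices are identified with step kernels. Throughout, $C$, $k_0$ and the constants in $O(\cdot)$ are absolute unless indicated.

**Motif Densities.** Let $E$ be the set of pairs in $[k]$, and identify a graph $F$ on $[k]$ with a vector in $\{0,1\}^E$. Its induced density is $t'(F,W)=\mathbb P[G_k(W)=F]$. The moment vector $\mathbf m(W)=(t'(F,W))_F$ is a probability distribution.

**Dictionary Models.** A dictionary is a symmetric matrix $K\in[0,1]^{q\times q}$. For a probability vector $\mu$ on $[q]$, let $W_\mu$ be the step graphon with block proportions $\mu$ and values $K$. Any latent position model with a known kernel and an unknown latent distribution takes this form after discretization.

Such models can trap the weighted squared loss of [1], which uses the connected motifs on two to four nodes. Take $K=\operatorname{diag}(1/2,1/10)$, $W^*\equiv1/2$ and $\mu=(s,1-s)$. A connected motif on $v$ nodes has density

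$$s^vt'(F,1/2)+(1-s)^vt'(F,1/10).$$

At $s=0$, each of these densities is below its target and has negative derivative. So $s=0$ is a strict local minimum, although $s=1$ gives the truth.

**Likelihood Landscapes.** The closest earlier result we know is due to Fan, Sun, Wang and Wu [5]. For recovery of a generic vector under a finite group action, they prove that the likelihood has no spurious local optima below a noise level depending on the vector and the group. They also exhibit spurious optima at high noise. Their model is correctly specified and of fixed dimension, whereas our target is an arbitrary graphon. Appendix A gives further background.

**Problem Formulation.** We observe $P$ independent graphs from $G_n(W^*)$, with $n\ge k$.

**Problem 1.** *Find a loss that depends on the data and the model only through their $k$-node moments, and whose local minima are all accurate estimates of $W^*$.*

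## 3 Smoothed Moment Matching

### 3.1 Methodology

**Step 1: Computing motif densities.** Choose an observed graph and an ordered $k$-tuple of its distinct nodes uniformly at random. Let $\mathbf m$ be the distribution of the induced subgraph. It is an unbiased estimate of $\mathbf m(W^*)$.

**Step 2: Adding noise.** Fix $\rho\in[k^{-1/2},1]$ and put $\tau=1/(\rho\sqrt k)$. A motif $F\sim\mathbf m$ is perturbed in two stages.

1. **Thinning.** Independently for each node, let $s_i=1$ with probability $1-\rho$, and otherwise draw $s_i$ uniformly from $[0,1]$. Keep each edge $ij$ independently with probability $s_is_j$. Call the resulting graph $A$.
2. **Gaussian noise.** Set $Y=\tau A+Z$, where $Z$ is standard Gaussian in $\mathbb R^E$.

Writing $v_e=\tau Y_e-\tau^2/2$, define

$$\mathcal Z_W(Y)=\sum_{X\in\{0,1\}^E}t'(X,W)\,e^{v\cdot X},\qquad L(W)=-\mathbb E_{\mathbf m}\log\mathcal Z_W(Y).\tag{1}$$

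The function $\mathcal Z_W$ is the density of $\tau G_k(W)+Z$ relative to the standard Gaussian. Hence $L(W)$ is, up to a constant, the Kullback–Leibler divergence between the laws of $Y$ and $\tau G_k(W)+Z$. It is linear in $\mathbf m$ and convex in $\mathbf m(W)$, but in general nonconvex in $W$.

**Step 3: Training.** Given a dictionary, let $\mu_\theta=\operatorname{softmax}(\theta)$ for $\theta\in\mathbb R^q$, and write $W_\theta=W_{\mu_\theta}$. We minimize

$$\mathcal L(\theta)=\frac1kL(W_\theta)-\frac\rho q\sum_{a=1}^q\log\mu_\theta(a).\tag{2}$$

Call $\theta$ an *approximate local minimum* if

$$\|\nabla\mathcal L(\theta)\|_2\le\frac\rho{2q},\qquad\nabla^2\mathcal L(\theta)\succeq-\frac1qI.\tag{3}$$

Every local minimum satisfies (3). If the first condition fails, the descent method takes a gradient step with step size $1/(2k)$. If only the second fails, it moves a distance $1/(12qk^2)$ along an eigenvector of the smallest Hessian eigenvalue, signed to have nonpositive inner product with the gradient.

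### 3.2 Theoretical characterization

Our main theorem compares each approximate local minimum with the best graphon in the model.

**Theorem 1 (Local minima are nearly optimal in GW distance).** *Let $k\ge k_0$ and $\rho=k^{-1/12}$. Fix any graphon $W^*$ and any dictionary with $q\le k^{1/6}$.*

*(a) If $P\lfloor n/k\rfloor\ge k^3$, then with probability at least $1-e^{-k}$, every approximate local minimum $\theta$ satisfies*

$$d_{\rm GW}(W_\theta,W^*)^2\le\inf_\nu d_{\rm GW}(W_\nu,W^*)^2+C\sqrt q\,k^{-1/12}.$$

*(b) From any $\theta_0$, the descent method with exact derivatives reaches an approximate local minimum within $Ck^5(1+\|\theta_0\|_\infty)$ steps.*

No smoothness, separation or identifiability condition is needed, and $W^*$ need not belong to the model.

For example, take as types the pairs $(b,w)$ with $b\in[r]$ and $w\in\{0,1/N,\dots,1\}^r$, and set $K((b,w),(b',w'))=(w_{b'}+w'_b)/2$. This dictionary approximates every $r$-block graphon within $1/N$. For fixed $r$ and $N\asymp k^{1/(6r+24)}$, Theorem 1 gives GW error $O_r(k^{-1/(6r+24)})$ for all such targets. If $r$ and $N$ grow slowly enough, the GW error tends to zero for every fixed graphon, since step functions are dense in $L^2$.

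A different dictionary gives a uniform bound in cut distance. Put $J=\lfloor\frac1{13}\log_2k\rfloor$, take types $(a,a')\in\{\pm1\}^J\times\{\pm1\}^J$, and set

$$K\big((a,a'),(b,b')\big)=\frac12+\frac{a\cdot b'+a'\cdot b}{4J}.\tag{4}$$

Before Step 1, replace each adjacency entry of the observed graphs by a fair coin, independently with probability $1-J^{-1/2}$. After training, output

$$\hat W=\tfrac12+\sqrt J\,(W_\theta-\tfrac12).$$

**Theorem 2 (Cut distance bound for every graphon).** *Let $k\ge k_0$, $\rho=k^{-1/12}$ and $P\lfloor n/k\rfloor\ge k^3$, and use the dictionary and preprocessing just described. For every graphon $W^*$, with probability at least $1-e^{-k}$, every approximate local minimum satisfies*

$$d_{\rm cut}(\hat W,W^*)\le\frac5{\sqrt{\log_2k}}.$$

The kernel $\hat W$ may leave $[0,1]$. Replacing it by a nearest graphon in cut distance at most doubles the bound. The order $1/\sqrt{\log q}$ is that of the weak regularity lemma [11], which is optimal for partitions into $q$ parts [12]. A raw $k$-node sample also has error $O(1/\sqrt{\log k})$ [3, 13]. The content of Theorem 2 is therefore that descent on a moment loss attains this order from every starting point.

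The noise cannot be dropped from Theorem 1.

**Proposition 1.** *Fix $0<\epsilon<1/8$, $K=\operatorname{diag}(\frac12-\epsilon,\frac12+\epsilon)$ and $W^*(y,y')=\frac12+\epsilon(y+y'-1)$. Then $\inf_\nu d_{\rm GW}(W_\nu,W^*)\le2\epsilon$. However, any global minimizers $\nu^{(k)}$ of the noiseless cross-entropy $-\sum_Ft'(F,W^*)\log t'(F,W_\nu)$ satisfy*

$$\liminf_{k\to\infty}d_{\rm GW}(W_{\nu^{(k)}},W^*)\ge1/4.$$

## 4 Moment Matching over All Graphons

A neural graphon also trains its edge probabilities. We model the limit of unrestricted capacity by minimizing $L$ over all graphons. Call $W$ a *local minimizer* if it minimizes $L$ on some $d_{\rm GW}$-ball around $W$. Let $\kappa(W)$ be the measure of the set where $W\in\{0,1\}$.

**Theorem 3 (Bad local minimizers must saturate).** *There is an absolute constant $C_0$ with the following property. Let $k\ge k_0$ and $\rho=C_0/\sqrt{\log k}$, and suppose $\|\mathbf m-\mathbf m(W^*)\|_1\le1/k$. Every local minimizer $W$ of $L$ satisfies*

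$$d_{\rm cut}(W,W^*)\le C\Big(\kappa(W)+\frac1{\log k}\Big)^{1/4}.$$

The quantity $\kappa(W)$ can be read from the estimate, and it vanishes for a network with a sigmoid output. Minimizers with $\kappa=0$ exist when the moments are exact and $0<W^*<1$, because the thinned graphon $ss'W^*(y,y')$ is then a global minimizer.

The proof splits every node type in two by a random sign. The fourth derivative of the loss in this direction measures the four-cycles of the residual, which control its cut norm.

## 5 Conclusions

For fixed dictionaries of size at most $k^{1/6}$, a smoothed moment loss allows the training assumption to be replaced by a theorem. The guarantee holds for every true graphon and gives control in GW distance.

Several limitations remain. The threshold $k_0$ is very large, so the results do not explain the success of four-node motifs in practice. We count descent steps, while each derivative involves $q^k$ assignments and an expectation over the noise. Theorem 3 concerns local minimality among graphons, which is stronger than local minimality in the weights of a finite network. We do not know whether its saturation term can be removed.

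## References

[1] R. Ramezanpour, V. M. Tenorio, A. G. Marques, A. Sabharwal, S. Segarra. A few moments please: Scalable graphon learning via moment matching. arXiv:2506.04206, 2025.

[2] C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.

[3] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[4] P. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.*, 2011.

[5] Z. Fan, Y. Sun, T. Wang, Y. Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. arXiv:2004.00041.

[6] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.

[7] A. Katsevich, A. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202.

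[8] R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. arXiv:1711.00501.

[9] C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, N. Courty. Semi-relaxed Gromov–Wasserstein divergence with applications on graphs. *ICLR*, 2022.

[10] C. Dufour, U. Naepels, L. Santoro. Network learning with semi-relaxed Gromov–Wasserstein. arXiv:2606.02223.

[11] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[12] D. Conlon, J. Fox. Bounds for graph regularity and removal lemmas. arXiv:1107.4829.

[13] O. Klopp, N. Verzelen. Optimal graphon estimation in cut distance. arXiv:1703.05101.

[14] K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 1998.

[15] M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 1990.

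[16] W.-K. Chen, D. Panchenko. Some examples of quenched self-averaging in models with Gaussian disorder. arXiv:1409.2133.

[17] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[18] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[19] F. Chung, R. Graham, R. Wilson. Quasi-random graphs. *Combinatorica*, 1989.

[20] J. Jin, Z. T. Ke, S. Luo. Optimal adaptivity of signed-polygon statistics for network testing. *Ann. Statist.*, 2021.

## Appendix A. Detailed Related Work

**Landscapes and Estimation.** Gaussian mixture likelihoods can have bad local maxima [6], and at high noise they are related to successive moment matching [7]. Designing a loss for its landscape follows Ge, Lee and Ma [8]. The benchmark in Theorem 1 is a graphon version of the semi-relaxed GW divergence [9], which has also been used to fit block models [10].

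**Proof Techniques.** That posterior uncertainty creates negative curvature is familiar from deterministic annealing [14] and orbit recovery [5]. Lemma 1 is in the spirit of the rounding of phase transitions by disorder [15] and of self-averaging arguments by Gaussian integration by parts [16]. Lemma 3 adapts the conditioning method of [17, 18]. Theorem 2 uses an exchange version of the Frieze–Kannan argument [11]. Four-cycles as a test for residual structure come from quasirandomness [19] and signed-polygon statistics [20].

## Appendix B. Proof of Theorem 1

For a model $W$, let $x=(x_1,\dots,x_k)$ be its latent positions and $X$ the graph they generate. Write $W_e=W(x_i,x_j)$ for $e=ij$. In a dictionary model, $x_i\in[q]$ records only the type. With $u_e=e^{v_e}-1$,

$$\mathcal Z_W(Y)=\mathbb E_x\,\ell(x),\qquad\ell(x)=\prod_e(1+u_eW_e).$$

The *posterior* is the law of $(x,X)$ reweighted by $e^{v\cdot X}/\mathcal Z_W(Y)$, and $\langle\cdot\rangle$ denotes its expectation. We extend the experiment of Step 2 by drawing $(x,X)$ from the posterior given $Y$.

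Unsubscripted $\mathbb E$ and $\operatorname{Var}$ refer to this experiment with the exact moments $\mathbf m(W^*)$. In that case we also keep the true latent positions $y_i$. Given $(y,s)$, the $A_{ij}$ are independent with means $s_is_jW^*(y_i,y_j)$. The pairs $(x_i,y_i)$ are exchangeable.

All functions of $Y$ below, and their derivatives, grow at most exponentially. This justifies differentiation under expectations and Gaussian integration by parts.

For $w\in[0,1]$, the quantity $\log(1+u_ew)$ is the Bernoulli cumulant generating function at $v_e=\tau Z_e+\tau^2(A_e-\frac12)$. It is therefore $\tau$-Lipschitz in $Z_e$ and equals $wv_e+\frac12w(1-w)v_e^2+O(|v_e|^3)$. Consequently,

$$\mathbb E_Z\log(1+u_ew)=\tau^2(wA_e-w^2/2)+O(\tau^3).\tag{5}$$

### B.1 Supporting Lemmas

The first lemma is the variance inequality described in the introduction. It requires no relation between the model and the truth.

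**Lemma 1 (Posterior variance controls total variance).** *For all graphons $W,W^*$, all $\rho\in[k^{-1/2},1]$ and every bounded function $\Phi(x)$,*

$$\operatorname{Var}(\Phi)\le15\sqrt k\,\rho^{-4}\;\mathbb E\operatorname{Var}(\Phi\mid Y).$$

*Proof.* Put $\gamma=\mathbb E\operatorname{Var}(\Phi\mid Y)$, $\varphi(Y)=\langle\Phi\rangle$ and $g(A)=\mathbb E_Z\varphi(\tau A+Z)$. Then

$$\operatorname{Var}(\Phi)=\gamma+\mathbb E\operatorname{Var}(\varphi\mid A)+\operatorname{Var}g(A).\tag{6}$$

*The Gaussian noise.* Fix $A$. Write $Z=B_1$ for a Brownian motion in $\mathbb R^E$, and let $\mathbb E_t$ denote conditioning up to time $t$. The martingale representation gives

$$\operatorname{Var}(\varphi\mid A)=\int_0^1\mathbb E_B\|\mathbb E_t\nabla\varphi\|_2^2\,dt.$$

For a unit vector $w$, differentiating the posterior gives

$$\partial_w\varphi=\tau\operatorname{Cov}(\Phi,w\cdot X\mid Y),\qquad\partial_w\langle w\cdot X\rangle=\tau\operatorname{Var}(w\cdot X\mid Y).$$

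Since $|w\cdot X|\le k$, integration by parts yields

$$\tau\,\mathbb E_t\operatorname{Var}(w\cdot X\mid Y)=\mathbb E_t\Big[\frac{w\cdot(B_1-B_t)}{1-t}\langle w\cdot X\rangle\Big]\le\frac k{\sqrt{1-t}}.$$

Choose $w$ parallel to $\mathbb E_t\nabla\varphi$. By Cauchy–Schwarz,

$$\|\mathbb E_t\nabla\varphi\|_2^2\le\frac{\tau k}{\sqrt{1-t}}\,\mathbb E_t\operatorname{Var}(\Phi\mid Y).$$

Integrating and averaging over $A$, we obtain

$$\mathbb E\operatorname{Var}(\varphi\mid A)\le2\tau k\gamma=2\sqrt k\,\rho^{-1}\gamma.\tag{7}$$

*Single edges.* Let $\nabla_eg$ be the change in $g$ when $A_e$ goes from $0$ to $1$. By the Gaussian shift formula, flipping $A_e$ changes $g$ by

$$\mathbb E_Z\big[\varphi(\tau A+Z)\,(e^{\pm\tau Z_e-\tau^2/2}-1)\big].$$

As $e$ varies, the last factors are independent and centered, with variance $e^{\tau^2}-1\le2\tau^2$. Bessel's inequality gives

$$\sum_e(\nabla_eg)^2\le2\tau^2\operatorname{Var}(\varphi\mid A).\tag{8}$$

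*The random graph.* Given $(y,s)$, the edges are independent. So $\mathbb E\operatorname{Var}(g\mid y,s)\le\frac14\sum_e\mathbb E(\nabla_eg)^2$.

Let $\bar g(y,s)=\mathbb E[g\mid y,s]$. Setting $s_i=0$ removes all dependence on $(y_i,s_i)$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}\bar g\le\sum_i\mathbb E\big(\bar g-\bar g|_{s_i=0}\big)^2\le\sum_i\mathbb E\int_0^1(\partial_{s_i}\bar g)^2ds_i\le\frac1\rho\sum_i\mathbb E(\partial_{s_i}\bar g)^2.$$

The last step holds because the law of $s_i$ dominates $\rho$ times Lebesgue measure. Also,

$$\partial_{s_i}\bar g=\sum_{j\ne i}s_jW^*(y_i,y_j)\,\mathbb E[\nabla_{ij}g\mid y,s].$$

By Cauchy–Schwarz, $\operatorname{Var}\bar g\le(2k/\rho)\sum_e\mathbb E(\nabla_eg)^2$. Adding the conditional variance and using (8),

$$\operatorname{Var}g(A)\le\frac{3k}\rho\sum_e\mathbb E(\nabla_eg)^2\le6\rho^{-3}\,\mathbb E\operatorname{Var}(\varphi\mid A).$$

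Substituting this and (7) into (6) proves the lemma. ∎

For a dictionary model, let $\hat\mu$ be the empirical distribution of $x$, and put

$$d(x,y)=\frac1{|E|}\sum_{ij\in E}\big(K(x_i,x_j)-W^*(y_i,y_j)\big)^2.$$

For a law $\pi$ on $[q]\times[0,1]$, let $c(\pi)=\iint(K-W^*)^2d\pi\,d\pi$. Then ${\rm OPT}=\inf_\nu d_{\rm GW}(W_\nu,W^*)^2$ is the infimum of $c(\pi)$ over laws with uniform second marginal.

**Lemma 2 (The posterior finds a good assignment).** *Let $\rho=k^{-1/12}$ and $\min_a\mu(a)\ge\rho/(4q)$. Under the model $W_\mu$,*

$$\mathbb E\,d(x,y)\le{\rm OPT}+C\sqrt q\,\rho.$$

*Proof.* Put $T=\tau^2|E|/2=(k-1)/(4\rho^2)$, and define ${\rm err}(x)$ by

$$\frac{\log\ell(x)}T=\frac1{|E|}\sum_{ij\in E}W^*(y_i,y_j)^2-d(x,y)+{\rm err}(x).$$

We bound $\mathbb E\max_x|{\rm err}(x)|$ by making four replacements, using the sub-Gaussian maximal inequality over the $q^k$ assignments.

1. The function $\log\ell(x)$ is $\tau\sqrt{|E|}$-Lipschitz in $Z$. Replacing it by its mean over $Z$ costs $C\rho\sqrt{\log2q}$.
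2. Dropping the remainder in (5) costs $C\tau$.
3. Replacing $A_{ij}$ by $s_is_jW^*(y_i,y_j)$ costs $C\sqrt{\log(2q)/k}$, by Hoeffding's lemma.
4. Replacing $s_is_j$ by $1$ costs $C\rho$.

Hence $\mathbb E\max_x|{\rm err}(x)|\le C\sqrt q\,\rho$.

The difference $\langle\log\ell\rangle-\log\mathcal Z_{W_\mu}$ is a relative entropy, so

$$\langle\log\ell\rangle\ge\log\mathcal Z_{W_\mu}\ge\max_x\log\ell(x)-k\log(4q/\rho).$$

Dividing by $T$ gives $\mathbb E\,d(x,y)\le\mathbb E\min_{x'}d(x',y)+C\sqrt q\,\rho$. Drawing the pairs $(x'_i,y_i)$ independently from any admissible $\pi$ shows that $\mathbb E\min_{x'}d(x',y)\le c(\pi)$. ∎

**Lemma 3 (From assignments to a coupling).** *Let $(x_i,y_i)_{i\le k}$ be exchangeable, with $x_i\in[q]$ and the $y_i$ independent and uniform. For $k\ge k_0$ and every $\mu$,*

$$d_{\rm GW}(W_\mu,W^*)^2\le\mathbb E\,d(x,y)+\mathbb E\|\hat\mu-\mu\|_1+C\sqrt{\log2q}\;k^{-1/4}.$$

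*Proof.* Put $z_i=(x_i,y_i)$ and $\Theta_t=(z_3,\dots,z_{t+2})$, and write $I$ for mutual information. The $k-t$ variables $y_i$ outside $\Theta_t$ are independent of each other and of the $y_i$ inside it. Together they therefore share at most $t\log q$ information with $\Theta_t$. Superadditivity for independent variables and exchangeability give

$$I(y_1;\Theta_t)\le\frac{t\log q}{k-t}.$$

Let $t_0=\lceil\sqrt k\rceil$. By exchangeability and the chain rule,

$$\sum_{t=0}^{t_0-1}I(z_1;z_2\mid\Theta_t)=I(z_1;\Theta_{t_0})\le I(y_1;\Theta_{t_0})+\log q\le2\log q.$$

So for some $t<t_0$, both $I(z_1;z_2\mid\Theta_t)$ and $I(y_1;\Theta_t)$ are at most $2\log q/\sqrt k$.

Let $\pi$ be the conditional law of $z_1$ given $\Theta_t$, which is also that of $z_2$. Put $\xi=\sqrt{\log2q}\,k^{-1/4}$. Pinsker's inequality gives $\mathbb E\,c(\pi)\le\mathbb E\,d(x,y)+\xi$. It also bounds by $\xi$ the expected total variation distance between the second marginal of $\pi$ and the uniform law.

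By exchangeability, the first marginal is within $2t/k$ of $\mathbb E[\hat\mu\mid\Theta_t]$ in $\ell_1$. Correct both marginals by maximal couplings. This changes $c(\pi)$ by at most twice the sum of the two total variation distances. Taking expectations completes the proof. ∎

### B.2 Proof of Theorem 1

Write $\mu=\mu_\theta$. Differentiating (2) gives

$$\nabla\mathcal L=(1+\rho)\mu-\frac\rho q\mathbf 1-\mathbb E_{\mathbf m}\hat\mu,$$

$$\nabla^2\mathcal L=(1+\rho)(\operatorname{diag}\mu-\mu\mu^\top)-k\,\mathbb E_{\mathbf m}\operatorname{Cov}(\hat\mu\mid Y).$$

Conditions (3), after taking the trace in the second, imply

$$\min_a\mu(a)\ge\frac\rho{4q},\qquad\|\mathbb E_{\mathbf m}\hat\mu-\mu\|_1\le3\rho,\qquad\sum_a\mathbb E_{\mathbf m}\operatorname{Var}(\hat\mu(a)\mid Y)\le\frac3k.\tag{9}$$

**Passing to exact moments.** Adding a constant to $\theta$ changes nothing, so by (9) we may assume $\theta\in[-\log(4q/\rho),0]^q$. Consider the conditional expectations, given the motif $F$, of the $q+1$ quantities $\hat\mu(a)$ and $\sum_a\operatorname{Var}(\hat\mu(a)\mid Y)$. They lie in $[0,1]$. They are $Ck$-Lipschitz in $\theta$ for the sup norm, because the derivative of $\langle\Phi\rangle$ in direction $w$ is $k\operatorname{Cov}(\Phi,w\cdot\hat\mu\mid Y)$.

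Splitting each observed graph into disjoint $k$-tuples gives $P\lfloor n/k\rfloor\ge k^3$ independent samples of $G_k(W^*)$. The vector $\mathbf m$ is the average of their empirical laws over all node orderings. By convexity of the exponential, Hoeffding's bound applies to this average. For fixed $\theta$, each of the $q+1$ expectations thus differs between $\mathbf m$ and $\mathbf m(W^*)$ by more than $1/k$ with probability at most $2e^{-2k}$.

Take a union bound over a $k^{-2}$-net with at most $k^{3q}$ points. With probability at least $1-e^{-k}$, all the differences are at most $C/k$, uniformly in $\theta$.

**Part (a).** On this event, (9) gives

$$\|\mathbb E\hat\mu-\mu\|_1\le C\rho,\qquad\sum_a\mathbb E\operatorname{Var}(\hat\mu(a)\mid Y)\le C/k.$$

By Lemma 1, $\sum_a\operatorname{Var}\hat\mu(a)\le C\rho^{-4}k^{-1/2}=C\rho^2$. Hence $\mathbb E\|\hat\mu-\mu\|_1\le C\sqrt q\,\rho$. Lemmas 2 and 3 now give the claim.

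**Part (b).** Jensen's inequality, applied over $X$ and over $Z$, gives $|L|\le\tau^2|E|\le k\rho^{-2}$. The barrier is nonnegative and is at most $\log q+2\|\theta_0\|_\infty$ at $\theta_0$. So the total possible decrease of $\mathcal L$ is at most $Ck^{1/6}(1+\|\theta_0\|_\infty)$.

The derivatives of $\mathcal L$ are combinations of cumulants of bounded variables. Along unit directions, the second is bounded by $2k$ and the third by $12k^2$. By Taylor's theorem, a gradient step lowers $\mathcal L$ by at least $\rho^2/(16q^2k)$, and a curvature step lowers it by at least $1/(3q^3(12k^2)^2)$. Since $q\le k^{1/6}$, the step bound follows. ∎

## Appendix C. Proof of Theorem 2

Let $R=2W^*-1$. The preprocessed graphs are samples from $W^\flat=\frac12+R/(2\sqrt J)$. Since $q=4^J\le k^{1/6}$, Theorem 1 applies to $W^\flat$ with additive error $\varepsilon=Ck^{-1/156}$.

Choose a coupling of $W_\theta$ and $W^\flat$ whose squared cost is within $\varepsilon$ of the infimum. On the coupled space, define

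$$h_j=\tfrac12(a_jb'_j+a'_jb_j),\qquad U=J^{-1/2}\sum_jh_j,\qquad D=R-U.$$

Then $W^\flat-W_\theta=D/(2\sqrt J)$ and $W^*-\hat W=D/2$.

Let $f,g$ be any $\pm1$-valued functions on this space, and put $h=\frac12(f\otimes g+g\otimes f)$. Replacing the coordinates $(a_j,a'_j)$ by $(f,g)$ defines a coupling of some $W_\nu$ with $W^\flat$. Theorem 1 therefore gives

$$\|D\|_2^2\le\|D-J^{-1/2}(h-h_j)\|_2^2+8J\varepsilon.$$

Expanding the square and using $|h-h_j|\le2$,

$$\int Dh\le\int Dh_j+2J^{-1/2}+4J^{3/2}\varepsilon.$$

Now average over $j$. The first term on the right becomes $J^{-1/2}\int(R-U)U$, which is at most $\frac14J^{-1/2}$ because $(R-U)U\le R^2/4$. Since $D$ is symmetric, $\sup_{f,g}\int Dh\ge\|D\|_\square$. Hence

$$d_{\rm cut}(\hat W,W^*)\le\tfrac98J^{-1/2}+2J^{3/2}\varepsilon.$$

As $\frac98\sqrt{13}<5$, the theorem follows for large $k$. ∎

## Appendix D. Proof of Proposition 1

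Putting all mass on one type gives error at most $2\epsilon$.

Let $F\sim G_k(W^*)$. Let $p_1,p_2$ be its probabilities under the constant graphons $\frac12-\epsilon$ and $\frac12+\epsilon$, and put $p=\max(p_1,p_2)$. The vector $\nu^{(k)}$ maximizes

$$\Psi_k(\nu)=\frac1k\,\mathbb E\log\frac{t'(F,W_\nu)}p.$$

Since $t'(F,W_{(1/2,1/2)})\ge2^{-k}p$, the maximum is at least $-\log2$.

The graph $F$ is disconnected with exponentially small probability, and this event contributes at most $o(1)$ to $\Psi_k$. For connected $F$, we have $t'(F,W_\nu)=\nu_1^kp_1+\nu_2^kp_2$. If $p=p_i$, then

$$\frac1k\log\frac{t'(F,W_\nu)}p\le\frac{\log2}k+\max\Big\{\log\nu_i,\;-\frac1k\Big|\log\frac{p_2}{p_1}\Big|\Big\}.$$

With $e(F)$ the number of edges,

$$\log(p_2/p_1)=(2e(F)-|E|)\log\frac{1+2\epsilon}{1-2\epsilon}.$$

The graphon $W^*$ has edge density $1/2$ and nonconstant degrees. By the central limit theorem for U-statistics, $k^{-3/2}\log(p_2/p_1)$ has a centered nondegenerate Gaussian limit. So $i$ is asymptotically uniform, and the second entry of the maximum tends to $-\infty$ in probability.

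Every limit point $\nu$ of $\nu^{(k)}$ therefore satisfies $\frac12\log(\nu_1\nu_2)\ge-\log2$, which forces $\nu=(\frac12,\frac12)$. The fitted edge density tends to $1/4$. The claim follows because $d_{\rm GW}$ dominates the difference of edge densities. ∎

## Appendix E. Proof of Theorem 3

We keep the notation of Appendix B, with $x_i\in[0,1]$. For a symmetric kernel $D$, its four-cycle density $t(C_4,D)$ is the fourth power of its Schatten 4-norm. In particular,

$$\|D\|_\square\le t(C_4,D)^{1/4}.$$

Steps 1–3 show that the posterior graph $X$ is close to $W$. Steps 4–5 show that it is close to the data.

**Step 1: Reweighting nodes.** Let $|f|\le1$ and $\hat f=\frac1k\sum_if(x_i)$. Tilting the latent law by $e^{\eta f}$ gives a $d_{\rm GW}$-continuous path through $W$. Its first- and second-order conditions are

$$\mathbb E_{\mathbf m}\hat f=\int f,\qquad k\,\mathbb E_{\mathbf m}\operatorname{Var}(\hat f\mid Y)\le\int f^2-\Big(\int f\Big)^2\le1.$$

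Replacing $\mathbf m$ by $\mathbf m(W^*)$ changes each expectation by at most $1/k$. Lemma 1 gives

$$\mathbb E\Big(\hat f-\int f\Big)^2\le C\rho^{-4}k^{-1/2}.\tag{10}$$

**Step 2: Four nodes are nearly independent.** We claim that, if $C_0$ is large enough, every $\psi:[0,1]^4\to[-1,1]$ satisfies

$$\Big|\mathbb E\,\psi(x_1,\dots,x_4)-\int\psi\Big|\le Ck^{-1/5}.\tag{11}$$

By telescoping and exchangeability, it suffices to treat $\psi$ with mean zero in its first variable. Put $B=\{2,3,4\}$ and $\bar\psi(z)=\frac1{k-3}\sum_{i\notin B}\psi(x_i,z)$. Let $p(z)$ be the conditional density of $x_B$ given $Y$ and $x_{B^c}$. Exchangeability, Cauchy–Schwarz and (10) give

$$|\mathbb E\psi|=\Big|\mathbb E\int p\,\bar\psi\,dz\Big|\le C\rho^{-2}k^{-1/4}\Big(\mathbb E\int p^2dz\Big)^{1/2}.$$

We have $p=e^H/\int e^Hdz$, where $H=\sum_{e\cap B\ne\emptyset}\log(1+u_eW_e)$. Let $\langle\cdot\rangle_0$ be the posterior with these factors removed. Under it, $x_B$ is uniform and independent of $x_{B^c}$. By the Jensen and Hölder inequalities,

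$$\Big\langle\int p^2\Big\rangle=\frac{\big\langle\int e^{2H}/\int e^H\big\rangle_0}{\langle e^H\rangle_0}\le\langle e^{3|H|}\rangle_0\langle e^{|H|}\rangle_0\le\langle e^{4|H|}\rangle_0.$$

The measure $\langle\cdot\rangle_0$ does not involve the noise on pairs meeting $B$. For fixed $x$ and $A$, the function $H$ is $\tau\sqrt{3k}$-Lipschitz in that noise, and its mean is $O(\tau^2k)$ by (5). Gaussian concentration gives

$$\mathbb E\int p^2\le2e^{C/\rho^2}=2k^{C/C_0^2}.$$

This proves (11).

**Step 3: The posterior graph is close to the model.** We first find, for each $r\ge1$, a step graphon $U$ with at most $2^r$ steps and $t(C_4,W-U)\le16/r$.

Let $\Pi$ average over the cells of a partition, and view $D=(I-\Pi)W$ as an operator. Let $\zeta$ be the fourth power of its Schatten 4-norm, so that $\zeta=\int\|D^*D(\cdot,z)\|_2^2\,dz$. Some column $f=D(\cdot,z)$ then has $|f|\le1$ and $\|D^*f\|_2^2\ge\zeta$.

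The $\pm1$-valued function $g=\operatorname{sign}(DD^*f)$ satisfies $\|D^*g\|_2\ge\|D^*f\|_2$. Splitting the cells by $g$ thus raises $\|\Pi W\|_2^2\le1$ by at least $\zeta$. Within $r$ refinements we reach $\zeta\le1/r$. Now take $U=\Pi W\Pi$ and use $W-U=D+\Pi D^*$.

Choose $r=\lfloor\frac18\log_2k\rfloor$, and let $U[x]$ have entries $U(x_i,x_j)$ and zero diagonal. Given $(x,Y)$, the $X_e$ are independent with means $W_e+O(|v_e|)$. By (11),

$$\mathbb E\,t(C_4,X-U[x])\le16/r+Ck^{-1/5}.$$

Applying (10) to the indicators of the steps gives $\mathbb E\,d_{\rm cut}(U[x],U)\le C2^r\rho^{-2}k^{-1/4}$. Altogether,

$$\mathbb E\,d_{\rm cut}(X,W)\le C(\log k)^{-1/4}.\tag{12}$$

**Step 4: Splitting node types.** Fix $\beta>0$ and put $h=\mathbf 1\{\beta\le W\le1-\beta\}$. Give each node an independent uniform sign $\sigma$. For $|\eta|\le\beta$, consider the graphon

$$W_\eta=W(x,x')+\eta\,h(x,x')\,\sigma\sigma'.$$

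When $\mathcal Z_{W_\eta}$ is expanded in $\eta$, averaging the signs removes every edge set that has a node of odd degree. So the terms of orders one and two vanish, and those of orders three and four come from triangles and four-cycles.

For a four-cycle $S\subset E$, let $\langle\cdot\rangle_S$ be the posterior with $v_e$ set to zero on $S$. Put

$$h_S=\prod_{e\in S}h_e,\qquad G(v_S)=\frac1{\langle e^{v_S\cdot X_S}\rangle_S},\qquad c_S=\langle h_S\rangle_S\,G(v_S)\prod_{e\in S}u_e.$$

The coefficient of $\eta^4$ in $\log\mathcal Z_{W_\eta}$ is $\sum_Sc_S$. At a local minimizer the cubic coefficient of $L$ vanishes and the quartic one is nonnegative. Therefore

$$\sum_S\mathbb E_{\mathbf m}c_S\le0.\tag{13}$$

Let $\mathbb E_S$ integrate over $Z_S$ only, and put $\mathcal D=\prod_{e\in S}(A_e+\partial_{v_e})$. The derivatives of $G$ up to order five are bounded by $Ce^{C\|v_S\|_1}$. In one variable, the Gaussian shift formula gives

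$$\mathbb E[u_e\,g(v_e)]=\int_0^{\tau^2}e^{tA_e}\,\mathbb E\big[(A_eg+g')(v_e+t)\big]\,dt.$$

Applying it to the four edges yields

$$\tau^{-8}\,\mathbb E_Sc_S=\langle h_S\rangle_S\,\mathcal DG(0)+O(\tau).$$

Define the residual $V=Y-\tau X$. Integration by parts in each of the four noise variables gives

$$\tau^{-4}\,\mathbb E_S\Big\langle\prod_{e\in S}V_e\Big\rangle=\mathbb E_S\frac{\mathcal DG(v_S)}{G(v_S)}=\mathcal DG(0)+O(\tau).$$

Since $|\mathcal DG(0)|\le C$, replacing $\mathbf m$ by $\mathbf m(W^*)$ changes the expectation of $\tau^{-8}c_S$ by $O(1/k)$. The measures $\langle\cdot\rangle_S$ and $\langle\cdot\rangle$ differ by $O(\tau)$ in expected total variation, so (11) gives

$$\mathbb E\langle1-h_S\rangle_S\le4\int(1-h)+Ck^{-1/5}.$$

Combining these facts with (13) and letting $\beta\to0$, we obtain

$$\frac1{\tau^4k^4}\,\mathbb E\sum_{i,j,l,p\ \rm distinct}V_{ij}V_{jl}V_{lp}V_{pi}\le C\big(\kappa(W)+k^{-1/5}\big).\tag{14}$$

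**Step 5: Removing the noise.** View vectors in $\mathbb R^E$ as symmetric matrices with zero diagonal. Write $V=Z+\tau\Delta$ with $\Delta=A-X$, and put $\omega=k^{-4}\mathbb E\operatorname{tr}\Delta^4$.

We expand the left side of (14) by the number of factors $Z$. We use $\mathbb E\|Z\|_{\rm op}^2\le Ck$, $\|\Delta\|_F\le k$, and the fact that only $O(k^3)$ index tuples have a repetition.

- The term with no factor $Z$ equals $\omega+O(1/k)$.
- The terms with one factor are $O(\rho\sqrt\omega+\rho^2)$, because $|\operatorname{tr}Z\Delta^3|\le\|Z\|_{\rm op}\|\Delta\|_F(\operatorname{tr}\Delta^4)^{1/2}$.
- The terms with two factors are $O(\rho^2)$, because $|\operatorname{tr}Z^2\Delta^2|$ and $|\operatorname{tr}Z\Delta Z\Delta|$ are at most $k^2\|Z\|_{\rm op}^2$.
- For three factors, put $\bar X=X-\langle X\rangle$. Integration by parts in $Z_{lp}$ gives $\mathbb E[Z_{ij}Z_{jl}Z_{lp}\Delta_{pi}]=-\tau\,\mathbb E[Z_{ij}Z_{jl}\bar X_{lp}\bar X_{pi}]$. The preceding bound, with $\bar X$ in place of $\Delta$, again gives $O(\rho^2)$.
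- The term with four factors has mean zero.

Thus $\omega-C\rho\sqrt\omega\le C(\kappa(W)+\rho^2)$, and so $\omega\le C(\kappa(W)+\rho^2)$. It follows that

$$\mathbb E\|A-X\|_\square\le C\big(\kappa(W)+\rho^2\big)^{1/4}.\tag{15}$$

**Conclusion.** Thinning changes an expected fraction at most $\rho$ of the pairs. The sampling lemma [3, Lemma 10.16] states that $d_{\rm cut}(G_k(W^*),W^*)\le22/\sqrt{\log k}$ with probability at least $1-e^{-k/(2\log k)}$. Hence $\mathbb E\,d_{\rm cut}(A,W^*)\le C/\sqrt{\log k}$. Together with (12) and (15), the triangle inequality proves the theorem. ∎
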